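# A Sharp Identifiability Threshold for Nonparametric Tensor Decomposition with Gamma Process Sociabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse tensor model of Tillinghast and Zhe samples entries from a sum of products of normalized Gamma processes, with one product for each community. We determine when the communities can be recovered, allowing infinitely many of them. Suppose that the tensor has $K\ge2$ modes, the sociabilities are drawn from the stick-breaking prior with a fixed concentration, and community $s$ has weight $\exp(-s^{\beta+o(1)})$. Put $\kappa=(K-1)\beta$. The tensor determines its decomposition almost surely if $\kappa>1/2$, and does not determine it if $\kappa<1/2$. Thus Dirichlet process weights give an identifiable model even for matrices, while Pitman–Yor weights never do.

For $K\ge3$ we also find the optimal recovery rate from $N$ independent entries, with the truth drawn from the prior and the node indices and repetitions observed. It is $\exp(-(\log N)^{\kappa+o(1)})$ for $1/2<\kappa\le1$ and $N^{-1/2+o(1)}$ for $\kappa>1$, and the posterior attains it. For $K=2$, no estimator has a polynomial rate, even with two communities.

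## 1 Introduction

Tensor decomposition is used both to predict interactions and to explain them. Tillinghast and Zhe (2021) proposed to learn the factors from the positions of the present entries. They generate these positions by a Poisson process whose mean measure is a sum of products of Gamma processes, and they prove that the tensor becomes sparse as the base measure grows. In their second model, each node has a *sociability* in each of several overlapping communities. The sociabilities are then used as embeddings (see also Wang et al., 2022).

However, a sparsity guarantee does not say that the fitted communities are the ones that generated the data. The question is hardest when the number of communities is also left unbounded, as is usual in Bayesian nonparametrics (Dunson and Xing, 2009; Williamson, 2016). Every finite block of the tensor is then a sum of infinitely many rank-one terms, and the classical uniqueness theorems do not apply.

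We show that the answer has a sharp threshold, for the following reason. Among the first $J$ nodes of a mode, the sociabilities of different communities differ by factors of about $e^{\sqrt J}$. Hence a given community competes with all those of weight above $e^{-\sqrt J}$, and there are about $J^{1/(2\beta)}$ of them. A $J\times\cdots\times J$ block has enough entries to resolve about $J^{K-1}$ terms. The two counts agree at $\beta=1/(2K-2)$.

Our contributions, for sociabilities drawn from the prior with fixed concentration, are as follows.

- **Identifiability.** We prove both sides of this threshold for every $K\ge2$. Below it, we construct a perturbation of infinitely many communities that preserves every entry of the tensor and almost preserves the prior.
- **Stability.** For $K\ge3$, reaching the threshold requires stable uniqueness at rank $J^{\mu}$ for every $\mu<K-1$, far beyond Kruskal's bound. We prove it between any two decompositions that are typical for the prior, with arbitrary weights.
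- **Posterior contraction.** For $K\ge3$ we obtain matching upper and lower bounds on the exponent of the recovery rate. They reveal a second transition at $\beta=1/(K-1)$.

## 2 Sparse Tensor Models

### 2.1 Gamma Processes and Sociabilities

Fix $K\ge2$ and $\alpha>0$. Consider a Gamma process whose base measure has mass $\alpha$. Its normalized weights, in size-biased order, have the GEM distribution (Pitman, 2006). We take one such sequence for each mode $k$ and community $s$:

$$
\omega_s^k(j)=v^k_{sj}\prod_{l<j}(1-v^k_{sl}),\qquad v^k_{sj}\overset{\text{iid}}{\sim}\mathrm{Beta}(1,\alpha).
$$

The number $\omega^k_s(j)$ is the sociability of node $j$. Let $\pi=(\pi_s)_{s\ge1}$ be a deterministic or random probability vector, independent of $\omega$, with $\pi_1>0$ a.s. The parameter $\theta=(\pi,\omega)$ defines a distribution on entries $\mathbf i\in\mathbb N^K$:

$$
P=\sum_{s\ge1}T_s,\qquad T_s=\pi_s\,\omega^1_s\otimes\cdots\otimes\omega^K_s. \tag{1}
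$$

The second model of Tillinghast and Zhe is the case $\pi_1=\cdots=\pi_R=1/R$.

We assume that, for a constant $\beta\in[0,\infty]$,

$$
\frac{\log\log(1/\pi_s)}{\log s}\to\beta\quad\text{a.s.},\qquad\text{and we put }\ \kappa=(K-1)\beta .
$$

Finitely many communities give $\beta=\infty$. Dirichlet process weights decay exponentially and give $\beta=1$. Pitman–Yor weights with positive discount decay polynomially and give $\beta=0$.

Primes refer to a second parameter $\theta'$. Let $\Delta(\theta,\theta')$ be the Hausdorff distance, in $\ell^1(\mathbb N^K)$, between the compact sets $\{0,T_1,T_2,\dots\}$ and $\{0,T_1',T_2',\dots\}$. It measures the error in all communities at once and ignores their labels.

### 2.2 Identifiability

Section 4 defines a Borel set $\Omega_0$ of sociability arrays that has prior probability one. We call $\theta$ *$\beta_0$-typical* if $\omega\in\Omega_0$ and $\pi_s\le\exp(-s^{\beta_0})$ for all large $s$.

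**Theorem 2.1.** *Let $K\ge2$.*

*(a) If $(K-1)\beta_0>1/2$, and $\theta,\theta'$ are $\beta_0$-typical with $P=P'$, then $\Delta(\theta,\theta')=0$. In particular, when $\kappa>1/2$ the model is identifiable on a set of prior probability one.*

*(b) If $\kappa<1/2$ and $\theta$ is drawn from the prior, then*

$$
\lim_{\varepsilon\to0}\ \sup_{\widehat T}\ \Pr\big(\|\widehat T-T_1\|_1\le\varepsilon\big)=0,
$$

*where the supremum is over all possibly randomized functions $\widehat T$ of the entire tensor $P$.*

Some restriction on $\theta'$ is needed in (a), because every tensor is the sum of its fibers. With three or more modes, (a) has a quantitative form.

**Theorem 2.2.** *Let $K\ge3$ and $1/2<\kappa_0<(K-1)\beta_0$. There is a finite measurable function $J_0$ on the $\beta_0$-typical parameters such that*

$$
\Delta(\theta,\theta')\le e^{2KJ/\alpha}\,\|P-P'\|_1+\exp(-J^{\kappa_0})
$$

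*for all integers $J\ge\max\{J_0(\theta),J_0(\theta')\}$. The last term can be omitted if both parameters have finitely many nonzero weights.*

### 2.3 Posterior Contraction

Draw $\theta$ from the prior, draw $\mathbf i_1,\dots,\mathbf i_N$ independently from $P$, and draw $\theta'$ from the posterior. Write $\Delta_N=\Delta(\theta,\theta')$. Probabilities below refer to this joint experiment, with $\alpha$ fixed and $N\to\infty$.

**Theorem 2.3.** *For every $\kappa$ we have $\|P-P'\|_1=O_p(N^{-1/2})$. For the communities, the following hold.*

*(a) If $\kappa<1/2$, then $\lim_{\varepsilon\to0}\sup_N\Pr(\Delta_N\le\varepsilon)=0$.*

*(b) If $K\ge3$ and $1/2<\kappa\le1$, then $\Delta_N=\exp\big(-(\log N)^{\kappa+o_p(1)}\big)$.*

*(c) If $K\ge3$ and $\kappa>1$, then $\Delta_N=N^{-1/2+o_p(1)}$. If the number of communities is a.s. finite, then also $\Delta_N=O_p(N^{-1/2})$.*

*(d) If $K=2$ and $\kappa>1/2$, then $\Delta_N\to0$ in probability. If moreover $\pi_2>0$ a.s., then $\Delta_N\ge\exp\big(-(\log N)^{1/2+o_p(1)}\big)$.*

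*Each lower bound also holds for $\|\widehat T-T_1\|_1$, for every estimator $\widehat T$.*

So the model predicts entries at the parametric rate even when its communities cannot be recovered at all.

## 3 Related Work

Kruskal (1977) proved uniqueness up to a rank linear in the side length $J$, and Allman et al. (2009) applied this to latent class models. Bhaskara et al. (2014a) made Kruskal's theorem robust. Stable and efficient decomposition is known up to rank of order $J^{\lfloor(K-1)/2\rfloor}$ for perturbed factors (Bhaskara et al., 2014b), and nearly $J^{3/2}$ for isotropic random factors with $K=3$ (Ma et al., 2016). Generic uniqueness reaches order $J^{K-1}$ (Chiantini and Ottaviani, 2012; Massarenti and Mella, 2024). It comes without the error bounds needed to discard infinitely many small terms. Our Lemma 4.5 supplies such bounds for the present prior, but it is not an algorithm.

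For matrices, uniqueness is usually obtained from nodes that belong to only one community (Donoho and Stodden, 2003). Ding et al. (2015) showed that large random topic models nearly have such nodes. Recent work treats identifiability through nonnegativity (Wang and Yuan, 2026), posterior contraction for admixtures (Do et al., 2025), and optimal estimation of probability tensors (Tang et al., 2026). These results concern finitely many components. We know of no earlier identifiability threshold or community recovery rate for (1) with infinitely many components.

The proofs borrow several ideas. Lemma 4.2 uses the leave-one-out method, as in Bhaskara et al. (2014b). The local step of Lemma 4.5 is a form of Jennrich's argument (Harshman, 1970). Placing rank-one terms so that few share an axis-parallel line is related to the rook placements of Catalisano et al. (2002) and the tropical method of Draisma (2008). The lower bounds use translates of product measures, in the spirit of Kakutani (1948).

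## 4 Proofs

Write $d=K-1$ and $[J]=\{1,\dots,J\}$. For one GEM sequence, put

$$
\rho_j=\prod_{l\le j}(1-v_l),\qquad Z(j)=j/\alpha+\log\rho_j,\qquad x(j)=e^{(j-1)/\alpha}\omega(j)=v_je^{Z(j-1)} .
$$

The variables $-\log(1-v_l)$ are exponential with rate $\alpha$, so $Z$ is a centered random walk. At scale $J$ we also use

$$
h=(\log J)^2,\qquad \vartheta=h/\sqrt J,\qquad y(j)=x(j)e^{-\vartheta|j-J/2|}\quad(j\in[J]).
$$

The *peak set* of the sequence is $\{j:y(j)\ge e^{-h}\max y\}$. A community is *near* $\mathbf i\in[J]^K$ if $i_k$ lies in its mode-$k$ peak set for at least $K-1$ values of $k$.

Four lemmas are needed before the main arguments.

**Lemma 4.1** (Doob, 1949). *Let $f$ be a Borel map from the parameters to a Polish space. Suppose that, on a Borel set of prior probability one, $P=P'$ implies $f(\theta)=f(\theta')$. Then, in the experiment of Section 2.3, the distance between $f(\theta')$ and $f(\theta)$ tends to zero in probability.*

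The hypothesis makes $f$ a Borel function of $P$ on that set, by Lusin's separation theorem. So $f$ is a.s. a function of the infinite sample, which is the usual assumption in Doob's theorem.

**Lemma 4.2.** *For every $A$ there is $B$ with the following property for all $J\ge2$. Choose $q\le K$ modes, a set $I\subset[J]^q$, a deterministic function $g>0$ on $I$, and a set $\mathcal R$ of at most $|I|$ communities. Let $X_s=g\cdot\bigotimes_kx_s^k$ on $I$, the product being over the chosen modes. With probability at least $1-J^{-A}$, there are dual vectors $u_t\in\mathbb R^I$ such that*

$$
\langle u_t,X_s\rangle=\mathbf 1\{s=t\},\qquad \|u_t\|_1\le J^B/\min_IX_t\qquad(s,t\in\mathcal R).
$$

*Proof.* We first show that a linear form in one GEM sequence has little cancellation. Fix $u\in\mathbb R^J$ and $\varepsilon\in(0,1)$. Define

$$
F_{J+1}=0,\qquad D_j=u_j-F_{j+1},\qquad F_j=F_{j+1}+v_jD_j,
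$$

so that $F_1=\sum_ju_j\omega(j)$. Given the other sticks, $F_1$ is affine in $v_j$ with slope $\rho_{j-1}D_j$. An interval of length $2\varepsilon$ has $\mathrm{Beta}(1,\alpha)$ probability at most $C\varepsilon^{\min(1,\alpha)}$. Hence, outside an event of probability $CJ\varepsilon^{\min(1,\alpha)}$, we have $|F_1|\ge\varepsilon\rho_{j-1}|D_j|$ for all $j$.

Now $u_j=F_1-\sum_{l<j}v_lD_l+(1-v_j)D_j$, and $\rho$ is decreasing. Therefore

$$
\max_j|u_j|\,\omega(j)\le\max_j|u_j|\rho_{j-1}\le(2J/\varepsilon)\,|F_1| .
$$

Apply this one mode at a time, to all the fibers, with $\varepsilon$ a large negative power of $J$. For a fixed $u\in\mathbb R^I$ we obtain $\max_I|uX_t|\le J^{B-K}|\langle u,X_t\rangle|$ with probability at least $1-J^{-A-K}$.

Finally, choose $u\ne0$ orthogonal to all $X_s$ with $s\in\mathcal R\setminus\{t\}$, as a measurable function of those vectors. It is independent of $X_t$. Normalize it and take a union bound over $t$. ∎

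**Lemma 4.3.** *The following properties hold almost surely. Properties (P1)–(P3) hold for all large $J$, with deterministic constants.*

**(P1)** *For all $k$, $s\ge1$ and $i,j\le J$,*

$$
|\log v^k_{sj}|\le C_0\log(sJ),\qquad |\log x^k_s(j)|\le C_0\sqrt j\log(sJ),\qquad \Big|\log\frac{x^k_s(j)}{x^k_s(i)}\Big|\le C_0\sqrt{|j-i|}\log(sJ).
$$

**(P2)** *The dual vectors of Lemma 4.2 exist in each of these cases:*

- *(i) any $d$ modes, $g=1$, $I=[J]^d$ and $\mathcal R=[J^d]$;*
- *(ii) one mode, $g=1$, $I=(J-m,J]$ and $\mathcal R=[m]$, for all $m\le J$;*
- *(iii) the sequences $y^k_s$ of one mode, on all intervals of a fixed length $n$, for all $\mathcal R\subset[J^d]$ with $|\mathcal R|\le n$. Here $B$ and the threshold for $J$ depend on $n$.*

**(P3)** *For each rational $\mu\in(0,d)$ there is an integer $L\ge1$ such that, for large $J$, at most $L$ communities $s\le J^\mu$ are near any one point of $[J]^K$.*

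**(P4)** *For all $k$ and $t\ne r$, $\ \limsup_{n}2^{-n/2}\log\big(x^k_t(2^n)/x^k_r(2^n)\big)=\infty$.*

*Proof.* The variables $Z(j)/\sqrt j$ and $\log v_j$ have uniformly exponential tails. A union bound and the Borel–Cantelli lemma give (P1). The same argument gives (P2) from Lemma 4.2, since each case involves polynomially many choices. Property (P4) follows from the central limit theorem and Kolmogorov's zero–one law.

For (P3), assume (P1). For $s\le J^d$ we have $|\log x|=O(\sqrt J\log J)=o(\vartheta J)$, so every peak set lies in $[J/4,3J/4]$. If $j$ is in a peak set, then

$$
Z(i-1)-Z(j-1)\le2h+\vartheta|i-j|\qquad\text{for }|i-j|\le J/5. \tag{2}
$$

The conditions to the right and to the left of $j$ are independent. Each says that a walk distributed as $S_i=\pm Z(i)-\vartheta i$ stays at or below $2h$ for $J/5$ steps. By a Chernoff bound, the probability that $S_i>0$ at some later time is smaller than every power of $1/J$.

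It remains to bound the probability that $S$ never exceeds $2h$, which we do by the Cramér–Lundberg argument. There is $\gamma>0$ with $\gamma=O(\vartheta)$ such that $e^{\gamma S_i}$ is a martingale. The overshoot above $2h$ is at most $1/\alpha$ for one sign, and is exponential with rate $\alpha$ for the other. Optional stopping gives

$$
1\le\Pr\big(\sup_iS_i>2h\big)\,e^{2h\gamma}\,(1+O(\gamma)).
$$

Thus each side of (2) has probability $O(\vartheta h)$, and (2) has probability at most $p=O(h^4/J)$.

Communities and modes are independent. So the probability that $L+1$ communities each satisfy (2) in $d$ coordinates of a common point is at most $J^K(KJ^\mu p^d)^{L+1}$. Since $\mu<d$, this is summable in $J$ when $L$ is large. ∎

We let $\Omega_0$ be the set on which (P1)–(P4) hold. If $\theta$ is $\beta_0$-typical and $\mu\beta_0>1/2$, then $\sqrt J\log(sJ)=o(s^{\beta_0})$ uniformly in $s>J^\mu$. Hence, for large $J$,

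$$
\sum_{s>J^\mu}\pi_s\exp\big(KC_0\sqrt J\log(sJ)\big)\le\exp\big(-J^{\mu\beta_0}/2\big). \tag{3}
$$

By (P1), this bounds the total contribution of the communities $s>J^\mu$ in the coordinates $x$ or $y$.

**Lemma 4.4.** *Let $\mathcal D$ be an observation. Let $\Phi_t$, $0\le t\le t_0$, be transformations of $\theta$, possibly producing signed arrays. Suppose that the law of $(\Phi_t\theta,\mathcal D)$ is within total variation distance $\gamma$ of that of $(\theta,\mathcal D)$, and that*

$$
\|T_1(\Phi_t\theta)-T_1(\Phi_{t'}\theta)\|_1\ge G(\theta)\,|t-t'| .
$$

*Then every randomized estimator $\widehat T(\mathcal D)$ satisfies, for all $n\ge1$,*

$$
\Pr\big(\|\widehat T-T_1\|_1\le\varepsilon\big)\le1/n+\gamma+\Pr(Gt_0\le2n\varepsilon).
$$

*Proof.* The $n$ events $\{\|\widehat T-T_1(\Phi_{it_0/n}\theta)\|_1\le\varepsilon\}$, $1\le i\le n$, are disjoint on $\{Gt_0>2n\varepsilon\}$. Each has probability at least $\Pr(\|\widehat T-T_1\|_1\le\varepsilon)-\gamma$. ∎

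### 4.1 Proof of Theorem 2.2

Fix a rational $\mu$ with $\kappa_0/\beta_0<\mu<d$, and put $m=\lfloor J^\mu\rfloor$. On $[J]^K$ define $Y_s=\pi_s\bigotimes_ky^k_s$, and define $Y'_s$ in the same way. Let $\|\cdot\|$ be the maximum norm and $\|\cdot\|_I$ its restriction to $I$. We write $f\lesssim g$, or $f=O^*(g)$, when $|f|\le J^Cg$ for a constant $C=C(K,\alpha,\mu)$.

A *matching* pairs some of the nonzero terms $Y_t$, $t\le m$, with distinct nonzero terms $Y'_s$, $s\le m$. It pairs each remaining nonzero term of either side with $0$. Its cost is the largest norm of a difference within a pair. Let $\lambda$ be the least possible cost, and let $\varepsilon=\|\sum_{s\le m}(Y_s-Y_s')\|$.

**Lemma 4.5.** *Let $K\ge3$. Suppose that $J$ is large and that (P1)–(P3) hold at $J$ for both $\omega$ and $\omega'$, with $n=4L$. Then $\lambda\lesssim\varepsilon$, for arbitrary nonnegative weights.*

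*Proof.* Fix an optimal matching and put $\varepsilon_1=\varepsilon+\lambda e^{-h}$. We may assume $\varepsilon_1>0$. We will construct another matching of cost $O^*(\varepsilon_1)$. This suffices, because $e^{-h}$ is smaller than every power of $1/J$.

A *box* is a product of $K$ intervals of length $4L$. By (P1), each factor varies by a ratio $O^*(1)$ on such an interval. Normalize the factors to have maximum one there. By (P2)(iii), any $4L$ normalized factors from one array then have dual vectors of norm $O^*(1)$.

We also use the following identity for a positive rank-one tensor $Y$:

$$
Y(\mathbf j)=Y(\mathbf p)\prod_{k=1}^K\frac{Y(\mathbf p^{k\to j_k})}{Y(\mathbf p)}, \tag{4}
$$

where $\mathbf p^{k\to j}$ is $\mathbf p$ with its $k$-th coordinate replaced by $j$. Suppose that $\mathbf p$ maximizes $Y$, and that $|Y-Y'|\le\eta\le\|Y\|/2$ on the axis-parallel lines through $\mathbf p$. Then the quotients in (4) for $Y$ lie in $[0,1]$, and those for $Y'$ differ from them by at most $4\eta/\|Y\|$.

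**Step 1. Only a bounded number of pairs matter on a box.** Let $I$ be a box containing $\mathbf i$. Consider a pair $(Y,Y')$ with no nonzero member near $\mathbf i$. We claim that $\|Y-Y'\|_I\lesssim\lambda e^{-h}$.

Each nonzero member has at least two factors which, divided by their maxima over $[J]$, are $O^*(e^{-h})$ on $I$. If $\|Y\|\le\lambda e^h$, then $\|Y'\|\le2\lambda e^h$, and both members are $O^*(\lambda e^{-h})$ on $I$.

If $\|Y\|>\lambda e^h$, expand both members by (4) at a maximum point of $Y$, and replace the factors one at a time. Each resulting term contains one difference, which together with the leading constant contributes $O(\lambda)$. It also contains at least one of the two small quotients. That quotient is $O^*(e^{-h})$ for $Y'$ as well as for $Y$, because $4\lambda/\|Y\|\le4e^{-h}$. This proves the claim.

By (P3), at most $2L$ pairs have a member near $\mathbf i$. Take any collection of at most $4L$ pairs that includes these, and let $\mathcal R,\mathcal R'$ index its nonzero members. There are at most $2m$ pairs in all, so

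$$
\Big\|\sum_{t\in\mathcal R}Y_t-\sum_{s\in\mathcal R'}Y'_s\Big\|_I\lesssim\varepsilon_1. \tag{5}
$$

**Step 2. Uniqueness on a box.** We show that each term in (5) is, on $I$, within $O^*(\varepsilon_1)$ of zero or of a term of the other side.

On $I$, write $Y_t=a_t\otimes M_t$ and $M_t=\tau_t\,b_t\otimes c_t$. Here $a_t$ and $b_t$ belong to modes 1 and 2, $c_t$ belongs to the remaining modes, and all three have maximum one. Since $K\ge3$, all three families have dual vectors of norm $O^*(1)$. The same holds with primes.

Applying the dual of $a_t$ to (5) gives

$$
M_t=\sum_{s\in\mathcal R'}g_{ts}\,b'_s\otimes c'_s+O^*(\varepsilon_1)
$$

for some numbers $g_{ts}$. If $\mathcal R'$ is empty, we are done. For $s\ne s'$, apply the duals of $b'_s,b'_{s'}$ and of $c'_s,c'_{s'}$. Since $M_t$ has rank one, the matrix $\mathrm{diag}(g_{ts},g_{ts'})$ is within $O^*(\varepsilon_1)$ of a singular matrix. So all but the largest of the $|g_{ts}|$ are $O^*(\varepsilon_1)$, and

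$$
M_t=g_t\,b'_{\sigma(t)}\otimes c'_{\sigma(t)}+O^*(\varepsilon_1),\qquad |g_t|=\tau_t+O^*(\varepsilon_1), \tag{6}
$$

for a map $\sigma:\mathcal R\to\mathcal R'$.

Fix $s$ in the range of $\sigma$, and let $r$ maximize $|g_r|$ over $\sigma^{-1}(s)$. For any other $t\in\sigma^{-1}(s)$ we have $M_t-(g_t/g_r)M_r=O^*(\varepsilon_1)$, with $0/0=0$. Applying the dual of $b_t$ gives $\tau_t\lesssim\varepsilon_1$.

Now apply the duals of $b'_s$ and $c'_s$ to (5). By (6), we get $\tau'_sa'_s=g_ra_r+O^*(\varepsilon_1)$. Hence $\|Y_r-Y'_s\|_I\lesssim\varepsilon_1$. The primed side is symmetric. Let $J^{C_1}\varepsilon_1$ be the bound obtained in this step.

**Step 3. From a box to the whole tensor.** Call a term *large* on a box if its norm there exceeds $J^{C_2}\varepsilon_1$, where $C_2>C_1$. By Step 2, a large term in (5) has a partner on the box. Their normalized factors differ by at most $2J^{C_1-C_2}$. The dual vectors show that normalized factors of distinct communities of one array are at least $J^{-C}$ apart. Fix $C_2$ so that $4J^{C_1-C_2}<J^{-C}$.

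Suppose that $\|Y_t\|\ge2J^{C_2}\varepsilon_1$. Let $\mathbf p$ maximize $Y_t$, and let $I$ be a box containing $\mathbf p$. Community $t$ is near $\mathbf p$, so Step 2, applied to the pairs near $\mathbf p$, gives a partner $Y'_s$ on $I$.

Let $\mathbf q$ differ from $\mathbf p$ in one mode. Move the interval of that mode to obtain a box $I'$ containing $\mathbf q$. Apply Step 2 on $I'$ to the pairs near $\mathbf p$ or $\mathbf q$. These include the terms $Y_t$ and $Y'_s$.

If $Y_t$ is large on $I'$, its partner there must again be $Y'_s$. Indeed, in a mode whose interval was not moved, the normalized factors of the two partners are within $4J^{C_1-C_2}$ of each other. Likewise, if $Y'_s$ is large on $I'$, its partner is $Y_t$. In these cases, and also when neither term is large,

$$
|Y_t(\mathbf q)-Y'_s(\mathbf q)|\le J^{C_2}\varepsilon_1 .
$$

This holds on every axis-parallel line through $\mathbf p$. By (4), $\|Y_t-Y'_s\|\le J^{C_3}\varepsilon_1$ for a constant $C_3$. The same argument applies with the two sides exchanged.

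**Step 4. The new matching.** Distinct terms of one side satisfy $\|Y_t\|\lesssim\|Y_t-Y_{t'}\|$. To see this, apply a dual vector on an interval through the maximum point of $Y_t$.

Pair $Y_t$ with $Y'_s$ whenever their distance is at most $J^{C_3}\varepsilon_1$ and one of them has norm at least $J^{C_4}\varepsilon_1$. If $C_4$ is large, the separation just noted shows that no term has two partners. By Step 3, every unpaired term has norm below $J^{C_4}\varepsilon_1$. This matching has cost $O^*(\varepsilon_1)$. ∎

*Completion of the proof of Theorem 2.2.* Put

$$
\delta=e^{KJ/\alpha}\|P-P'\|_1+2\exp(-J^{\mu\beta_0}/2).
$$

Write $\tilde O(\delta)$ for a quantity bounded by $\delta\exp(Ch\sqrt J)$. By (3), $\varepsilon\le\delta$. Lemma 4.5 gives a matching whose cost remains $\tilde O(\delta)$ when the sequences $y$ are replaced by $x$.

Fix a community $r$. If $r>m$, or if $r$ has no nonzero partner, then $\pi_r=\tilde O(\delta)$ by (3) or (P1). In that case $T_r$ is within $\tilde O(\delta)$ of $0$. Otherwise, let $s_0$ be its partner.

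Put $X_s=\bigotimes_{k\ge2}x^k_s$ on $[J]^d$, and look at the slice $i_1=1$. For each $s\le m$, the array $\pi'_sX'_s$ is within $\tilde O(\delta)$ of zero or of a multiple of $X_t$, where $t$ is the partner of $s$. Let $u_r$ be the dual of $X_r$ from (P2)(i). It follows that $\pi'_s\langle u_r,X'_s\rangle=\tilde O(\delta)$ for $s\le m$, $s\ne s_0$.

Multiply $P-P'$ by $\prod_{k\ge2}e^{(i_k-1)/\alpha}$ and apply $u_r$ in modes $2,\dots,K$. Using (3) for the communities beyond $m$, we get

$$
\|\pi_r\omega^1_r-c\,\omega'^1_{s_0}\|_1=\tilde O(\delta)
$$

for a number $c$. This norm is over all nodes of mode 1. Both sequences sum to one, so $c=\pi_r+\tilde O(\delta)$.

The same argument works in every mode, and gives $\|T_r-\pi_r\bigotimes_k\omega'^k_{s_0}\|_1=\tilde O(\delta)$. Comparing the entries at $(1,\dots,1)$ gives $\pi_r-\pi'_{s_0}=\tilde O(\delta)$. Thus $\|T_r-T'_{s_0}\|_1=\tilde O(\delta)$.

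By symmetry, $\Delta=\tilde O(\delta)$, which implies the stated inequality for large $J$. Each lower bound imposed on $J$ depends on only one of the two parameters, and these bounds define $J_0$. If all weights beyond $m$ vanish, the second term of $\delta$ is not needed. ∎

### 4.2 Proof of Theorem 2.1(a)

For $K\ge3$, let $J\to\infty$ in Theorem 2.2.

For $K=2$, a finite block does not determine its factors, so we use all scales together. First we expand a factor of one decomposition in the factors of the other. Then we show that only one coefficient can be nonzero.

Write $a_s=x^1_s$ and $b_s=x^2_s$. Choose $\mu$ with $1/(2\beta_0)<\mu<1$, put $m=m(J)=\lfloor J^\mu\rfloor$, and let $J$ run through the powers of two. Call a quantity *negligible* if it is $O(\exp(-cJ^{\mu\beta_0}))$ for some $c>0$. It stays negligible after multiplication by $\exp(J^{1/2+o(1)})$.

**Step 1.** Fix $r$ with $\pi_r>0$, and let $u_r$ be the dual of $b_r$ on $[J]$. Apply it to the rescaled identity $P=P'$. By (3), uniformly on $[J]$,

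$$
a_r=\sum_{s\le m}c^J_s\,a'_s+\text{negligible},\qquad c^J_s=\pi'_s\langle u_r,b'_s\rangle/\pi_r . \tag{7}
$$

Here $|c^J_s|\le\pi'_s\exp(J^{1/2+o(1)})$.

Compare (7) at $J$ and at $2J$. The terms with $m(J)<s\le m(2J)$ are negligible. Applying the duals of the $a'_s$ shows that $\max_{s\le m(J)}|c^J_s-c^{2J}_s|$ is negligible. Hence each $c^J_s$ has a limit $c_s$, and $\max_{s\le m}|c^J_s-c_s|$ is negligible.

Since $a_r(1)>0$, some $c_s$ is nonzero. Fix such an $s$, and note that $\pi'_s>0$.

**Step 2.** Apply to (7) the dual of $a'_s$ on the short interval $(J-m,J]$. By (P1), $\log a_r$ and $\log a'_s$ vary by $O(\sqrt m\log J)=o(\sqrt J)$ on this interval. Since $c_s\ne0$, we obtain

$$
\log a'_s(J)\le\log a_r(J)+o(\sqrt J).
$$

Now repeat the argument with the decompositions exchanged. This expands $a'_s$ in the $a_t$, with coefficients

$$
\bar c^J_t=\pi_t\langle u'_s,b_t\rangle/\pi'_s\ \longrightarrow\ \bar c_t .
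$$

If $\bar c_t\ne0$, then

$$
\log a_t(J)\le\log a'_s(J)+o(\sqrt J)\le\log a_r(J)+o(\sqrt J).
$$

By (P4), this forces $t=r$. Therefore $a'_s=\bar c_ra_r$. Sociabilities sum to one, so $\bar c_r=1$.

**Step 3.** The same argument in mode 2 gives $b_r=b'_{s'}$ for some $s'$. For large $J$ we then have $\bar c^J_r=(\pi_r/\pi'_s)\mathbf 1\{s'=s\}$. Since $\bar c_r=1$, it follows that $s'=s$ and $\pi_r=\pi'_s$. So $T_r=T'_s$. By symmetry, the two decompositions have the same nonzero terms. ∎

### 4.3 Proof of Theorem 2.1(b)

We first reduce the claim to finding a linear relation among the arrays $X_s=\bigotimes_{k\ge2}x^k_s$. We then build that relation scale by scale, from communities whose sociabilities are unusually large.

**Step 1. Moving mass between two nodes.** Let $z_1=1,z_2,z_3,\dots$ be functions of $\pi$ and of the modes $2,\dots,K$. Define $\Phi_t$ by

$$
\omega^1_s(1)\mapsto\omega^1_s(1)+tz_s,\qquad\omega^1_s(2)\mapsto\omega^1_s(2)-tz_s, \tag{8}
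$$

with all other coordinates unchanged. The separation condition of Lemma 4.4 holds with $G=2\pi_1$.

Consider one GEM sequence, and condition on $\sigma=\omega(1)+\omega(2)$ and on the later sticks. Then $\omega(1)$ has density proportional to $1/(1-u)$ on $[0,\sigma]$. This density is monotone and is at most $1/(\sigma(1-\sigma))$. Put $c=\min(1,\alpha)/2$, so that $\mathbb E(\sigma(1-\sigma))^{-c}<\infty$. A shift by $z$ therefore changes the law by at most $C|z|^c$ in total variation. By independence, $\Phi_t$ changes the prior by at most

$$
\mathbb E\min\Big\{1,\ Ct^c\sum_s|z_s|^c\Big\}. \tag{9}
$$

It is enough to find, almost surely, a sequence with

$$
\sum_s\pi_sz_sX_s=0\ \text{ on }\mathbb N^d,\qquad\sum_s|z_s|^c<\infty. \tag{10}
$$

Indeed, $\Phi_t$ then preserves $P$, and (9) tends to zero with $t$. Apply Lemma 4.4 with $\mathcal D=P$. Let $\varepsilon\to0$, then $t_0\to0$, and then $n\to\infty$.

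**Step 2. A supply of large communities.** Choose $\eta>0$ with $(d+\eta)(\beta+\eta)<1/2$. For large $n$, put

$$
J_n=(16d^2)^n,\qquad H_n=\sqrt{J_n}\,\log\log J_n,\qquad w(J)=\sqrt J\,(\log\log J)^{3/4},\qquad \phi_n(j)=H_n\min\{1,j/J_{n-1}\}.
$$

Call a sequence *$n$-good* if

$$
|\log x(j)-\phi_n(j)|\le w(\max\{j,J_n\})\quad\text{for all }j\ge1 .
$$

Call a community $n$-good if its sequences in modes $2,\dots,K$ are $n$-good.

We claim that this has probability $J_n^{-o(1)}$. Multiply the first $J_{n-1}$ exponential variables $-\log(1-v_l)$ by $1-\zeta$, where $\zeta=\alpha H_n/J_{n-1}\to0$. This replaces $Z(j)$ by

$$
Z(j)+\phi_n(j)-\zeta Z(\min\{j,J_{n-1}\}),
$$

and changes each $v_j$ by a factor of at most two. By the law of the iterated logarithm, and since $|\log v_j|=O(\log j)$ a.s., the modified sequence is $n$-good with probability tending to one.

The law $Q$ of the modified sequence has relative entropy $O(J_{n-1}\zeta^2)=O((\log\log J_n)^2)$ with respect to the prior. The claim follows from the entropy inequality $Q(E)\log(1/\Pr(E))\le\mathrm{KL}(Q\,\|\Pr)+\log2$.

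Let $\mathcal B_n$ consist of the first $J_n^d$ communities in $(J_{n-1}^{d+\eta},J_n^{d+\eta}]$ that are $n$-good. By Chebyshev's inequality and the Borel–Cantelli lemma, $\mathcal B_n$ exists for all large $n$.

Condition on which communities in this range are $n$-good. The members of $\mathcal B_n$ are then independent, each with density at most $J_n$ relative to the prior. The proof of Lemma 4.2 uses the randomness of one community at a time, so it still applies, with the failure probability multiplied by at most $J_n$. We use it on $Q_n=[J_n]^d$ with $g_n(\mathbf j)=\exp(-\sum_k\phi_n(j_k))$. Almost surely, for all large $n$, the arrays $g_nX_s$, $s\in\mathcal B_n$, form a basis of $\mathbb R^{Q_n}$ whose duals satisfy

$$
\|u_s\|_1\le J_n^B\,e^{d\,w(J_n)}. \tag{11}
$$

**Step 3. The relation.** Start at a sufficiently large random $n_0$, with $c_1=\pi_1$ and $E_{n_0-1}=c_1X_1$. For $n\ge n_0$, define

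$$
c_s=-\langle u_s,g_nE_{n-1}\rangle\quad(s\in\mathcal B_n),\qquad E_n=E_{n-1}+\sum_{s\in\mathcal B_n}c_sX_s .
$$

Then $E_n$ vanishes on $Q_n$. Let $\Sigma_n$ be the sum of the absolute values of the coefficients in $E_n$.

Let $n>n_0$. Since $H_{n-1}\le H_n/(4d)$, every community in an earlier batch satisfies

$$
X_s\le\exp\big(H_n/4+d\,w(J_n)\big)\quad\text{on }Q_n .
$$

So does community 1, by the law of the iterated logarithm. Moreover, $E_{n-1}$ vanishes on $Q_{n-1}$, and $g_n\le e^{-H_n}$ outside $Q_{n-1}$. Since $w(J_n)=o(H_n)$, (11) gives

$$
|c_s|\le\Sigma_{n-1}\,e^{-H_n/2}\qquad(s\in\mathcal B_n).
$$

Thus $\Sigma_n\le\Sigma_{n-1}(1+J_n^de^{-H_n/2})$, and $\Sigma_n$ is bounded.

Set $c_s=0$ for all unused communities. At each point, the series $\sum_sc_sX_s$ converges absolutely, and its sum is $\lim_nE_n=0$. For $s\in\mathcal B_n$ we have

$$
\pi_s\ge\exp(-s^{\beta+\eta})\ge e^{-\sqrt{J_n}} .
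$$

Put $z_s=c_s/\pi_s$ for the communities used, and $z_s=0$ otherwise. Since $\sqrt{J_n}=o(H_n)$, this sequence satisfies (10). ∎

### 4.4 Proof of Theorem 2.3

**Step 1. Upper bounds.** We have $\mathbb E\,\omega(j)=(1+\alpha)^{-1}(\alpha/(1+\alpha))^{j-1}$. So the empirical distribution $\widehat P$ satisfies

$$
\mathbb E\|\widehat P-P\|_1\le N^{-1/2}\sum_{\mathbf i}\sqrt{\mathbb EP(\mathbf i)}=O(N^{-1/2}).
$$

Jointly with the data, $\theta'$ has the same law as $\theta$. Hence $\|P-P'\|_1=O_p(N^{-1/2})$. For the same reason, $\theta'$ is a.s. $\beta_0$-typical for each $0<\beta_0<\beta$, and the law of $J_0(\theta')$ does not depend on $N$.

Now apply Theorem 2.2.

- For (b), take $J=\lfloor\alpha\log N/(8K)\rfloor$, with $\kappa_0$ arbitrarily close to $\kappa$.
- For (c), take $1<\kappa_0<\kappa$ and $J=\lceil(\log N)^{1/\kappa_0}\rceil$.
- For finitely many communities, take $J=\max\{J_0(\theta),J_0(\theta')\}$.

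The consistency in (d) follows from Theorem 2.1(a) and Lemma 4.1, with $f(\theta)=\{0,T_1,T_2,\dots\}$.

**Step 2. Reduction of the lower bounds.** For every $S$,

$$
\Pr(\Delta_N\le\varepsilon)\le\sum_{s\le S}\Pr\big(\|T'_s-T_1\|_1\le\varepsilon\big)+\Pr\Big(\pi_1\le\varepsilon+\sup_{s>S}\pi'_s\Big).
$$

The last probability is small, uniformly in $N$, when $S$ is large and $\varepsilon$ is small. Each $T'_s$ is a randomized estimator. So it suffices to prove the lower bounds for estimators of $T_1$. In particular, (a) follows from Theorem 2.1(b).

For the other cases we use Lemma 4.4, with $\mathcal D$ the sample. Its constant $\gamma$ is at most the sum of two total variation distances: the change in the prior, and the expected change in $P^{\otimes N}$. The latter is counted as one when $\Phi_t\theta$ is not a valid parameter. Suppose that both tend to zero uniformly for $t\le t_0=t_0(N)$, and that $G>0$ does not depend on $N$. Then every estimator has error above any given $\varepsilon_N=o(t_0)$ with probability tending to one.

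Let $J=\lceil C\log N\rceil$, with $C$ so large that $N(\alpha/(1+\alpha))^J\to0$. With probability tending to one, the sample lies in $[J]^K$. So a valid change of parameter that preserves $P$ on $[J]^K$ has vanishing expected effect on $P^{\otimes N}$.

**Step 3. The lower bounds in (b) and (c).** For (b), apply Lemma 4.2 to the communities $J^d<s\le2J^d$. With probability tending to one, their arrays $X_s$ form a basis of $\mathbb R^{[J]^d}$. For these $s$, put

$$
z_s=-\pi_1\langle u_s,X_1\rangle/\pi_s .
$$

Put $z_1=1$, and $z_s=0$ for all other $s$. Then (8) preserves $P$ on $[J]^K$. By (P1) and $\kappa>1/2$, we have $|z_s|\le\exp(J^{\kappa+o_p(1)})$. For any $\eta>0$, the bound (9) therefore tends to zero with $t_0=\exp(-(\log N)^{\kappa+\eta})$.

For (c), use (8) with $z_s=0$ for $s>1$. Since $P\ge T_1$, the $\chi^2$ divergence of the perturbed distribution from $P$ is at most

$$
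t^2\big(1/\omega^1_1(1)+1/\omega^1_1(2)\big).
$$

So any $t_0=o(N^{-1/2})$ is allowed.

**Step 4. The lower bound in (d).** In this step, let $a_s$ and $b_s$ be the first $J$ sociabilities of community $s\in\{1,2\}$ in the two modes. Let $\bar a,\bar b$ be their averages with weights proportional to $\pi_1,\pi_2$. Then

$$
\pi_1a_1\otimes b_1+\pi_2a_2\otimes b_2=(\pi_1+\pi_2)\,\bar a\otimes\bar b+\frac{\pi_1\pi_2}{\pi_1+\pi_2}\,(a_1-a_2)\otimes(b_1-b_2).
$$

Let $\Phi_t$ multiply $a_1-a_2$ by $e^t$ and $b_1-b_2$ by $e^{-t}$. It leaves $\pi$, $\bar a$, $\bar b$, the later sticks and the other communities fixed. This map preserves $P$ on $[J]^2$ and has Jacobian one. In Lemma 4.4 we can take

$$
G=\frac{\pi_1\pi_2}{\pi_1+\pi_2}\,|a_1(1)-a_2(1)| .
$$

The first $J$ weights of a GEM sequence have density $\alpha^J\rho_J^{\alpha-1}\prod_{j<J}\rho_j^{-1}$. The remainders $\rho_j$ transform by the same linear rule as the weights. By (P1), every weight and every remainder up to index $J$ changes by a relative amount of at most $t\exp(J^{1/2+o(1)})$.

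Take $t_0=\exp(-(\log N)^{1/2+\eta})$, for any $\eta>0$. With probability tending to one, the new weights are valid. The ratio of the prior densities tends to one in probability, uniformly for $t\le t_0$. So the change in the prior tends to zero, which proves (d). ∎

## 5 Conclusion

For GEM sociabilities with fixed concentration, the single number $(K-1)\beta$ decides whether the communities can be recovered, away from the critical value $1/2$. For $K\ge3$ it also gives the rate. The critical case and the exact rate for $K=2$ remain open.

Our positive results concern parameters that are typical for the prior, and they use the node indices and repeated entries, as in the model's sampling distribution. They do not cover the regime $\alpha\to\infty$. The lower bounds remain valid if indices or repetitions are discarded, since that only removes information.

## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
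- Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014a). Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*.
- Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014b). Smoothed analysis of tensor decompositions. *STOC*.
- Catalisano, M., Geramita, A. and Gimigliano, A. (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra Appl.*
- Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*
- Ding, W., Ishwar, P. and Saligrama, V. (2015). Most large topic models are approximately separable. *ITA*.
- Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.
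- Doob, J. (1949). Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications*.
- Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra*.
- Dunson, D. and Xing, C. (2009). Nonparametric Bayes modeling of multivariate categorical data. *JASA*.
- Harshman, R. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.*
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*
- Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.
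- Tang, R., Chhor, J., Klopp, O., Tsybakov, A. and Zhang, A. (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.
- Tillinghast, C. and Zhe, S. (2021). Nonparametric decomposition of sparse tensors. *ICML*.
- Wang, H. and Yuan, M. (2026). Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.
- Wang, Z., Xu, Y., Tillinghast, C., Li, S., Narayan, A. and Zhe, S. (2022). Nonparametric embeddings of sparse high-order interaction events. *ICML*.
- Williamson, S. (2016). Nonparametric network models for link prediction. *JMLR*.
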